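\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\score}{score}

\begin{document}
\title{Noise-Robust Distributed Optimization With Arbitrary Time-Varying Row-Stochastic Matrices: An Exact Condition and Exponential Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
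Distributed optimization with row-stochastic weights and information-sharing noise is known to converge almost surely on a fixed strongly connected graph, with an expected error close to $\mathcal O(k^{-1/3})$. This paper determines all sequences of row-stochastic matrices on which smooth strongly convex problems can be solved with messages of bounded power. They are the sequences whose squared weights have an infinite sum across every cut. One algorithm, called Token-row, converges almost surely and in mean square on all of them. Each agent broadcasts one sign per step and knows nothing about the network beyond its size, its own index and its current row of weights. The noise may be biased and dependent, and needs no finite moment. We also bound the expected error on every sequence. The rate is linear on fixed and uniformly connected networks, and its exponent has the optimal order on these and on two families of networks with vanishing weights. The algorithm uses shared random signs, and its local computations are finite but not efficient.
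\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} tasks in learning, estimation and control require $n$ agents to find
\begin{equation}\label{problem}
\bx^*=\arg\min_{\bx\in\mathbb R^d}F(\bx),\qquad F=\frac1n\sum_{i=1}^n f_i,
\end{equation}
where only agent $i$ knows $f_i$ and messages travel over a directed network. Row-stochastic weights suit broadcast networks, because no sender needs to know who hears it. They produce a biased average, which methods of the Xi-row type correct by estimating the left Perron eigenvector \cite{xi}. A time-varying network generally has no such eigenvector. For noise-free links, Liang, Song and Yuan \cite{pulm} recently overcame this obstacle, assuming that the positive weights are bounded below and that the network is strongly connected over every period of a fixed length.

Noise on the links is usually handled with decaying gains. Robust gradient tracking \cite{pu} was made exact in this way in \cite{wangbasar}. For strongly convex objectives, the mean-square rates obtained with decaying gains include $\mathcal O(k^{-1/2})$ on time-varying networks with a common left eigenvector \cite{dimix}, $\mathcal O(k^{-1+\epsilon})$ on fixed digraphs with both row- and column-stochastic weights \cite{vragt}, and $\mathcal O(k^{-1})$ on fixed undirected graphs \cite{vradgt}. Decaying gains also restrict the network. Even for linear consensus on balanced graphs, there is a critical growth rate, $k^{1/2}$, for the time the network may take to become connected \cite{chen}.

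The closest work is that of Wang, Wang and Cao \cite{source}, who treat purely row-stochastic weights with noise on every exchanged variable. For a fixed primitive matrix they prove that their R-Xi-row algorithm converges almost surely, with expected error $\mathcal O(k^{-1/3+\epsilon})$. Their noise is independent, centered and of bounded variance, and the noise in the eigenvector estimate must be bounded.

We keep their model of noisy mixing and strengthen both conclusions by means of a different algorithm. Our contributions are the following.

1) We give the exact network condition. Call the sum of the squared weights of a link its \emph{energy}. Problem \eqref{problem} can be solved with bounded power if and only if every cut has infinite energy (Theorem~\ref{thm:as}). In particular, if the positive weights are bounded below, it is enough that the links present infinitely often form a strongly connected graph, however long the outages are.

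2) We construct a single algorithm, Token-row, that succeeds whenever this condition holds. It sends one sign per agent and step, where R-Xi-row sends $2d+n$ real numbers. It is not tuned to the weights, the objectives or the noise, and the noise only has to be bounded with some positive conditional probability.

3) We prove an expected error bound $C\ee^{-cN_k}$, where $N_k$ counts the time intervals before step $k$ in which the network is well connected (Theorem~\ref{thm:rate}). In the setting of \cite{source} this is a linear rate. For fixed networks, uniformly connected networks and two families with vanishing weights, $N_k$ is proportional to the least energy of a cut, and no algorithm of bounded power has an exponent of larger order (Corollary~\ref{cor}).

Several ingredients are known. Quantizing gradient differences on a shrinking grid goes back to \cite{tl}. Tree codes, and backtracking after an error, are due to Schulman \cite{schulman}. They were extended to networks in \cite{rs} and applied to consensus over erasure channels in \cite{sh}. Our tests are betting martingales \cite{betting} applied to spread-spectrum signatures, with a prior on piecewise constant sequences in the spirit of \cite{willems}. The converse is a cut-set argument like that of \cite{ayaso}, and our condition is a squared version of the infinite flow property \cite{touri}.

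On a fixed, known network such tools can be run on a timetable, and a linear rate is what one would expect from them. Here no timetable is available: a sender does not know when it has been heard, and noise can imitate any acknowledgment. The asynchronous coding scheme of \cite{cgh} concerns a different model, with a fixed graph and a bounded fraction of corrupted messages. Our main technical contribution is a logical clock, in the sense of \cite{lamport}, that is driven by sequential tests and has exponential tail bounds on both its errors and its delays.

Section~\ref{sec:problem} states the model and proves the converse. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:conv} analyzes it, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm, $\mathbb N=\{0,1,\dots\}$, and $\mathbb F_q$ is the field with $q$ elements. We write $a\asymp b$ if $a/b$ lies between positive constants. A \emph{dyadic block} of size $z\in\{1,2,4,\dots\}$ is a set $\{vz,\dots,vz+z-1\}$ with $v\in\mathbb N$.

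\section{Problem Statement}\label{sec:problem}
\subsection{Problem Formulation}
Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, and let $W_k=[W_{ij,k}]$, $k\in\mathbb N$, be any deterministic sequence of nonnegative row-stochastic matrices. At step $k$ each agent $j$ broadcasts a message $u_{j,k}$, and agent $i$ observes only
\begin{equation}\label{channel}
\hat u_{i,k}=\sum_{j=1}^nW_{ij,k}u_{j,k}+e_{i,k}.
\end{equation}
For constant $W_k$ this is the noisy mixing state of \cite[Eq.~(4)]{source}. The noise $e_{i,k}$ need not shrink with the weights, so a small weight represents a weak link. Agent $i$ knows $n$, $d$ and $i$, can evaluate $\nabla f_i$, and learns row $i$ of $W_k$ at step $k$. Its estimate $\bx_{i,k}$ of $\bx^*$ uses its observations before step $k$.

A \emph{link} is a pair $(i,j)$ with $i\ne j$, directed from $j$ to $i$. Its energy on a set of steps is the sum of $W_{ij,k}^2$ over that set. Put
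\begin{equation}\label{energy}
E_{ij,k}=\sum_{k'<k}W_{ij,k'}^2,\qquad
\Gamma_k=\min_{\emptyset\ne S\subsetneq\mathcal V}\ \sum_{i\in S,\,j\notin S}E_{ij,k}.
\end{equation}

\begin{assumption}[Network assumption]\label{ass:net}
$\Gamma_k\to\infty$. Equivalently, the links of infinite energy form a strongly connected graph on $\mathcal V$.
\end{assumption}

\begin{assumption}[Problem assumption]\label{ass:prob}
Each $\nabla f_i$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

A fixed primitive matrix satisfies Assumption~\ref{ass:net}. The individual $f_i$ need not be convex.

\subsection{Communicating Across a Cut of Finite Energy Does Not Work}
Some limit on the messages is needed, since otherwise amplification makes the noise in \eqref{channel} negligible. Let $\mathcal C$ be the class of problems with $f_j(\bx)=\frac12\|\bx-\mathbf b_j\|^2$ and $\|\mathbf b_j\|\le n$. An algorithm has \emph{power} $P$ if $\E\|u_{j,k}\|^2\le P$ for all $j$ and $k$ and all problems in $\mathcal C$. In the next result, messages may be vectors of any fixed dimension, and the agents may share randomness and know the whole sequence $\{W_k\}$.

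\begin{proposition}\label{prop:lower}
Let the noise coordinates be independent $\mathcal N(0,\sigma^2)$ variables. For every algorithm of power $P$ and every $k$, there are a problem in $\mathcal C$ and an agent $i$ such that
\begin{equation}\label{lower}
\Pp\Big(\|\bx_{i,k}-\bx^*\|\ge\tfrac1{10}\ee^{-nP\Gamma_k/\sigma^2}\Big)\ge\tfrac12 .
\end{equation}
If Assumption~\ref{ass:net} fails, then for some problem in $\mathcal C$ and some $i$, $\bx_{i,k}$ does not converge to $\bx^*$ in probability.
\end{proposition}

\begin{proof}
Take a set $S$ for which the sum in \eqref{energy} is at most $\Gamma$. Put $\kappa=nP\Gamma/(2\sigma^2)$ and $R=\lceil4\ee^{2\kappa}\rceil$, and fix a unit vector $\bv$. In problem $r\in\{1,\dots,R\}$, let $\mathbf b_j=0$ on $S$ and $\mathbf b_j=\frac{nr}{(n-|S|)R}\bv$ off $S$. Its solution is $r\bv/R$.

Let $\Pp_r$ be the joint law of the algorithm's randomness and all observations before step $k$. Let $\Pp'_r$ be this law when the terms with $i\in S$ and $j\notin S$ are deleted from \eqref{channel}. The chain rule for relative entropy and the Cauchy--Schwarz inequality give
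\[
D(\Pp_r\|\Pp'_r)=\frac1{2\sigma^2}\sum_{k'<k}\sum_{i\in S}\E_r\Big\|\sum_{j\notin S}W_{ij,k'}u_{j,k'}\Big\|^2\le\kappa .
\]
Fix $i\in S$. The events $A_r=\{\|\bx_{i,k}-r\bv/R\|<1/(2R)\}$ are disjoint, and the law of $\bx_{i,k}$ under $\Pp'_r$ does not depend on $r$. Hence $\Pp'_r(A_r)\le1/R$ for some $r$. By data processing, $\Pp_r(A_r)\ln R-\ln2\le\kappa$, so $\Pp_r(A_r)\le1/2$. Taking $\Gamma=\Gamma_k$ and using $R\le5\ee^{2\kappa}$ gives \eqref{lower}.

If Assumption~\ref{ass:net} fails, the same $S$, $\Gamma$ and $R$ serve for all $k$, and one value of $r$ occurs for infinitely many $k$.
\end{proof}

\section{The Proposed Algorithm: Token-row}\label{sec:alg}
Token-row has three parts. A quantized gradient method defines a string of bits from which $\bx^*$ can be read. The agents build this string by passing a numbered token in the cyclic order $1,\dots,n$. Sequential tests move the token along whichever links are active.

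\subsection{The Noise-Free Transcript}
Suppose first that each agent could announce bits to all others without error. The agents run phases $K=2,4,8,\dots$. Phase $K$ uses $\rho=1-1/(2K^2)$, starts from $\by_0=0$ and $\bg_{i,-1}=0$, and performs for $r=0,1,\dots$
\begin{subequations}\label{gd}
\begin{align}
\bv_{i,r}&=\operatorname{round}\big(\rho^{-r}(\nabla f_i(\by_r)-\bg_{i,r-1})\big),\\
\bg_{i,r}&=\bg_{i,r-1}+\rho^r\bv_{i,r},\\
\by_{r+1}&=\by_r-\bar\bg_r/K,\qquad \bar\bg_r=\tfrac1n\textstyle\sum_i\bg_{i,r},
\end{align}
\end{subequations}
where each coordinate is rounded to a nearest integer. Agent $i$ announces $\bv_{i,r}$ as a word of $\ell_K=\lceil\log_2((2K^4+1)^d+1)\rceil$ bits. If $\|\bv_{i,r}\|_\infty>K^4$, it announces a fixed spare word instead. Every spare word is read as an overflow.

Iteration $r$ is \emph{successful} if there is no overflow and $\|\bar\bg_r\|\le K^4\rho^r$. In that case $\by_r$ receives the \emph{certificate} $(K^4+\sqrt d)\rho^r$. Otherwise the phase ends and phase $2K$ begins.

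The agents announce one bit each at a time, so the record is a string over $\{0,1\}^n$. Any finite string $b$ over this alphabet, correct or not, determines $K$, $r$, $\by_r$, the vectors $\bg_{i,r-1}$ and a position in the current word. Let $\beta_i(b)$ be the bit of agent $i$'s word at that position. Let $X(b)$ be the first point of least certificate in $b$, or $0$ if there is none. The \emph{transcript} $b^*$ is the infinite string defined by
\[
b^*_{\ell+1}=\big(\beta_i(b_1^*,\dots,b_\ell^*)\big)_{i\in\mathcal V}.
\]

\subsection{Ledger and Tokens}
Let $\mathcal A=\{0,1,\bot\}^n$. A \emph{ledger} is a finite string over $\mathcal A$. Its \emph{stack} is obtained by reading it from the left: an entry without $\bot$ is appended to the stack, and an entry containing $\bot$ deletes the last entry of the stack, if there is one. The \emph{report} of agent $i$ on a stack $b$ is $\bot$ if the $i$th bit of some entry $b_\ell$ differs from $\beta_i(b_1,\dots,b_{\ell-1})$. Otherwise the report is $\beta_i(b)$.

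Fix a prime $q$ with $64\cdot9^n<q\le128\cdot9^n$. A \emph{tree code} maps each ledger $(a_1,\dots,a_t)$ to $(\zeta_1,\dots,\zeta_t)\in\mathbb F_q^t$, with $\zeta_s$ depending only on $a_1,\dots,a_s$. It is required that, if two ledgers of length $t$ first differ at position $t-\ell+1$, their encodings differ in at least $\ell/2$ of the last $\ell$ positions. Lemma~\ref{lem:tree} provides such a code.

A \emph{token} is a triple $\omega=(m,\zeta,a)\in\mathbb N\times\mathbb F_q\times\mathcal A$, with \emph{level} $m$ and \emph{payload} $(\zeta,a)$. There are $Q=3^nq$ payloads. For $t\in\mathbb N$ and $i\in\mathcal V$, level $tn+i$ is \emph{owned} by agent $i$ and belongs to \emph{stage} $t$. At step $k$ agent $i$ holds one token $\omega_{i,k}$, whose level $m_{i,k}$ never decreases.

Agent $1$ records a ledger $a_1,a_2,\dots$, and each agent $i>1$ records symbols $\zeta^i_1,\zeta^i_2,\dots$. Items that are never recorded are zero. The \emph{stage-$t$ ledger} of agent $1$ is $(a_1,\dots,a_t)$. That of agent $i>1$ is a ledger of length $t$ whose encoding is nearest to $(\zeta^i_1,\dots,\zeta^i_t)$ in Hamming distance. All ties are broken by fixed rules.

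When agent $i$ obtains a token $(tn+i-1,\zeta,a)$, it immediately \emph{creates} level $tn+i$ as follows.
\begin{enumerate}
\item If $t\ge1$ and $i=1$, it records $a_t=a$ and replaces $\zeta$ by the symbol $\zeta_t$ of the encoding of $(a_1,\dots,a_t)$. If $t\ge1$ and $i>1$, it records $\zeta^i_t=\zeta$.
\item It replaces the $i$th component of $a$ by its report on the stack of its stage-$t$ ledger.
\item It takes $(tn+i,\zeta,a)$ as its token.
\end{enumerate}

To form its estimate, agent $i$ puts
\[
t=t_{i,k}=\max\{\lfloor m_{i,k}/n\rfloor-1,\,0\}.
\]
It applies $X$ to the first $\lfloor t/2\rfloor$ entries of the stack of its stage-$t$ ledger, or to the whole stack if this is shorter. The projection of the result onto the ball $\{\|\bx\|\le t\}$ is $\bx_{i,k}$.

\subsection{Sequential Tests}
The agents share independent uniform signs $h_k(\omega)\in\{-1,1\}$, one for each step and token. Agent $j$ sends $u_{j,k}=h_k(\omega_{j,k})$. A receiver looks for tokens of higher level by correlating its observations with their signs.

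Each \emph{test} has two dyadic blocks $H$ and $J$ of a common size $z$, a set of \emph{target} tokens with levels in $J$, and a \emph{landing} token. Agent $i$ runs the test at the steps where $m_{i,k}\in H$. There are two kinds.
\begin{itemize}
\item \emph{Near tests:} $H=\{m\}$ and $J=\{m'\}$ with $m<m'\le m+n$. There is one such test for each token of level $m'$. This token is its only target and its landing token.
\item \emph{Far tests:} $H$ is any dyadic block and $J=H+vz$ with $v\in\{n+1,\dots,2n+1\}$. All tokens with levels in $J$ are targets. The landing token has level $\min J$ and zero payload.
\end{itemize}
Landing raises the level by at most $(2n+1)z$. For a far test it raises the level by more than $n$.

For each incoming link $(i,j)$, agent $i$ divides time into consecutive \emph{windows}, starting at step $0$. A window closes as soon as the link's energy on it reaches $1$. Thus every window has energy less than $2$, and at most $E_{ij,k}$ windows close before step $k$.

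A \emph{pattern} $\pi$ for a test is a hypothesis about what one neighbor has sent. It consists of an agent $j\ne i$, a number $\theta\in\{\frac12,\frac14,\dots\}$, and a nonempty finite list of triples $(\Delta_r,l_r,\omega_r)$. Here $\Delta_r\ge0$ and $l_r\ge1$ are integers, and the $\omega_r$ are targets of nondecreasing level. The pattern is read along the windows of $(i,j)$ that begin at or after the first step of the test. It skips $\Delta_1$ windows, assigns $\omega_1$ to a \emph{run} of the next $l_1$ windows, skips $\Delta_2$ windows, and so on.

Let $\delta_r$ be the level of $\omega_r$ minus that of $\omega_{r-1}$, with $\min J$ in place of the latter when $r=1$. With $\psi(x)=x/(1+|x|)$, define
\begin{align}
\score(\pi)&=\sum_r\sum_{k\in\text{run }r}\ln\big(1+\theta W_{ij,k}h_k(\omega_r)\psi(\hat u_{i,k})\big),\label{score}\\
\cost(\pi)&=\ln\frac n\theta+\sum_r\ln\big(2^{\delta_r+2}Q(\Delta_r+2)^2(l_r+1)^2\big).\label{cost}
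\end{align}
In the sum of $\ee^{-\cost(\pi)}$ over patterns, each triple contributes a factor of at most $1/2$. Hence, for every test,
\begin{equation}\label{kraft}
\sum_\pi\ee^{-\cost(\pi)}\le1 .
\end{equation}
A running test of size $z$ \emph{passes} at step $k$ if some pattern whose last run closes at step $k$ satisfies
\begin{equation}\label{pass}
\score(\pi)\ge\gamma z+\cost(\pi),\qquad\gamma=1200n^2 .
\end{equation}
Scores at step $k$ are at most $(k+1)\ln\frac32$, so only finitely many tests and patterns have to be examined. Algorithm~\ref{alg} summarizes the method.

\begin{algorithm}[t]
\caption{Token-row, at agent $i$}\label{alg}
\begin{algorithmic}[1]
\State Take the token with level $0$ and zero payload. If $i=1$, create level $1$.
\For{$k=0,1,\dots$}
\State Output $\bx_{i,k}$, send $h_k(\omega_{i,k})$ and observe $\hat u_{i,k}$.
\If{some running test passes}
\State \emph{Accept} one such test and take its landing token.
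\State If the next level is owned by $i$, create it.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Roles of the two kinds of tests]
Without errors, no agent is more than $n$ levels behind another, and the near tests carry the payload to its next owner. Errors can push an agent far ahead. A far test lets the others follow even while that agent's token keeps changing. Its evidence survives all moves of the receiver within $H$.
\end{remark}

Let $\mathcal F_k$ be generated by the signs and noise of the steps before $k$, and let $e_k=(e_{i,k})_{i\in\mathcal V}$.

\begin{assumption}[Noise assumption]\label{ass:noise}
The signs $h_k(\cdot)$ are independent of $(\mathcal F_k,e_k)$. There are $\sigma,\nu>0$ such that $\Pp(|e_{i,k}|\le\sigma\mid\mathcal F_k)\ge\nu$ for all $i$ and $k$.
\end{assumption}

The noise of \cite{source} satisfies this by Chebyshev's inequality, when the signs are drawn independently of it. The assumption also admits constant offsets, Cauchy noise, and noise that reacts to all earlier messages. The agents do not know $\sigma$ or $\nu$.

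\section{Convergence Analysis}\label{sec:conv}
\subsection{Proof Sketch and Notations}
Lemma~\ref{lem:gd} shows that the transcript determines $\bx^*$ at a linear rate. Lemma~\ref{lem:false} shows that false acceptances are rare, and Lemma~\ref{lem:sim} that the agents then recover a part of the transcript proportional to their level. None of this requires connectivity. Theorem~\ref{thm:as} follows once the levels are shown to diverge, and Theorem~\ref{thm:rate} from a bound on their growth in Lemma~\ref{lem:growth}.

Write $U_k=\max_im_{i,k}$. An acceptance at step $k$ is \emph{false} if no agent has held a target of the test at any step up to and including $k$. Otherwise it is \emph{true}. Let $D_i(t)$ be the total size of the tests that agent $i$ ever accepts falsely from a level below $(t+1)n$, and define the event
\[
\mathcal G_t=\Big\{\sum_iD_i(t)\le t/200\Big\}.
\]
Let $K_*$ be the least power of two that is at least
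\[
\max\big\{2,\,L,\,1/\mu,\,\sqrt d,\,\max_i\|\nabla f_i(0)\|\big\}.
\]
Then $\|\bx^*\|\le K_*^2$. The positive constants $c,C,c_0,C_0,\dots$ depend only on $n,d,K_*,\sigma,\nu$, and never on $\{W_k\}$.

No agent ends a step at the level just below one that it owns. Consequently \emph{the levels $m_{1,k},\dots,m_{n,k}$ are never all equal}.

\subsection{Supporting Lemmas}
\begin{lemma}\label{lem:gd}
Under Assumption~\ref{ass:prob}, for all $\ell\in\mathbb N$,
\[
\|X(b_1^*,\dots,b_\ell^*)-\bx^*\|\le C_0\ee^{-c_0\ell}.
\]
\end{lemma}

\begin{lemma}[After \cite{schulman}]\label{lem:tree}
A tree code from $\mathcal A$ to $\mathbb F_q$ exists.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:false}
Under Assumption~\ref{ass:noise}, $\Pp(\mathcal G_t^c)\le\ee^{-t}$ for all $t\ge1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:false}.
\end{proof}

\begin{lemma}\label{lem:sim}
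Let $t\ge1$. If $\mathcal G_t$ occurs and $U_k\ge(t+1)n$, then for every agent $i$:

a) $t_{i,k}\ge t/2-1$;

b) if $t_{i,k}=t$, then $\bx_{i,k}$ is the projection of $X(b^*_1,\dots,b^*_{\lfloor t/2\rfloor})$ onto the ball of radius $t$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sim}.
\end{proof}

Let $\xi_t$ be the supremum of $\|\bx_{i,k}-\bx^*\|^2$ over all $(i,k)$ with $t_{i,k}=t$, and let $\xi_t=0$ if there is no such pair. We always have $\xi_t\le(t+K_*^2)^2$. If $t\ge K_*^2$, the ball of radius $t$ contains $\bx^*$, and $t_{i,k}=t$ implies $U_k\ge(t+1)n$. Lemmas~\ref{lem:gd} and~\ref{lem:sim} then give $\xi_t\le C_0^2\ee^{-2c_0\lfloor t/2\rfloor}$ on $\mathcal G_t$. With Lemma~\ref{lem:false},
\begin{equation}\label{xi}
\E\xi_t\le C_1\ee^{-c_1t}\qquad(t\in\mathbb N).
\end{equation}

The next lemma says that the token a neighbor actually holds earns a score proportional to the energy of the link. Put $\chi=\nu/(2+\sigma)^2$, let $\theta_*$ be the power of two in $(\chi/8,\chi/4]$, and put $\eta=\theta_*\chi/2$. Define
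\[
G_{ij,k}=\ln\big(1+\theta_*W_{ij,k}h_k(\omega_{j,k})\psi(\hat u_{i,k})\big).
\]

\begin{lemma}\label{lem:drift}
Under Assumption~\ref{ass:noise},
\[
\E\big[\exp(\eta W_{ij,k}^2-G_{ij,k})\mid\mathcal F_k\big]\le1 .
\]
\end{lemma}
\begin{proof}
Condition on $\mathcal F_k$, which determines the tokens at step $k$. Write $w=W_{ij,k}$ and $h=h_k(\omega_{j,k})$. Let $\alpha\ge w$ be the total weight in row $i$ of the agents holding $\omega_{j,k}$. Then $\hat u_{i,k}=\alpha h+Y$, where $Y$ is independent of $h$ and $|Y|\le1-\alpha+|e_{i,k}|$. The function $\psi$ is increasing, and $\psi'\ge(2+\sigma)^{-2}$ on $[-1-\sigma,1+\sigma]$. Therefore
\[
\E[h\psi(\hat u_{i,k})]=\tfrac12\E[\psi(Y+\alpha)-\psi(Y-\alpha)]\ge\chi w .
\]
Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,
\[
\E\,\ee^{-G_{ij,k}}\le1-\theta_*\chi w^2+2\theta_*^2w^2\le\ee^{-\eta w^2}.\qedhere
\]
\end{proof}

\subsection{Almost Sure Convergence}
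\begin{theorem}[Exact condition for convergence]\label{thm:as}
Let $\{W_k\}$ be any sequence of row-stochastic matrices.

a) Under Assumptions~\ref{ass:net}--\ref{ass:noise}, Token-row satisfies $\bx_{i,k}\to\bx^*$ almost surely and in mean square, for every $i$.

b) If Assumption~\ref{ass:net} fails and the noise is Gaussian as in Proposition~\ref{prop:lower}, no algorithm of finite power converges to $\bx^*$ in probability at all agents on all problems in $\mathcal C$.
\end{theorem}

\begin{proof}
Part b) is contained in Proposition~\ref{prop:lower}. For a), Lemma~\ref{lem:drift} shows that $\exp(\eta E_{ij,k}-\sum_{k'<k}G_{ij,k'})$ is a nonnegative supermartingale. Thus, almost surely, for all links,
\begin{equation}\label{asdrift}
\inf_k\Big(\sum_{k'<k}G_{ij,k'}-\eta E_{ij,k}\Big)>-\infty .
\end{equation}
Suppose that \eqref{asdrift} holds and $U_k$ is bounded. Then the tokens are eventually constant, and their levels are not all equal. Apply Assumption~\ref{ass:net} to the set of agents of least final level. It gives a link $(i,j)$ of infinite energy whose receiver and sender have final levels $m<m'$.

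Some test that agent $i$ runs forever has the final token of $j$ as a target. If $m'-m\le n$, it is a near test. Otherwise take the largest power of two $z$ with
\begin{equation}\label{scale}
\lfloor m'/z\rfloor-\lfloor m/z\rfloor\ge n+1 .
\end{equation}
By maximality the left side is at most $2n+1$, so the blocks of size $z$ containing $m$ and $m'$ define a far test.

Consider patterns for this test with parameters $j$ and $\theta_*$ and a single run, which starts at a fixed late window and carries the final token of $j$. For a run of $l$ windows, the cost is $2\ln(l+1)+\mathcal O(1)$, while the score is at least $\eta l-\mathcal O(1)$ by \eqref{asdrift}. So the test passes for large $l$, and agent $i$ changes its level. This contradiction shows that $U_k\to\infty$ almost surely.

By Lemma~\ref{lem:false} and the Borel--Cantelli lemma, almost surely $\mathcal G_t$ occurs for all large $t$. Lemma~\ref{lem:sim}a) then gives $t_{i,k}\to\infty$. Finally, $\|\bx_{i,k}-\bx^*\|^2\le\xi_{t_{i,k}}$, and $\sum_t\xi_t$ is integrable by \eqref{xi}. This gives almost sure convergence, and dominated convergence gives convergence in mean square.
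\end{proof}

\subsection{Expected Convergence Rate}
Let $N_k$ be the largest $N\ge1$ for which $\{0,\dots,k-1\}$ contains $N$ disjoint intervals with the following property: in each interval, the links $(i,j)$ whose energy on it is at least
\begin{equation}\label{round}
6\ln(\ee+E_{ij,k}/N)
\end{equation}
form a strongly connected graph on $\mathcal V$. Put $N_k=0$ if there is no such $N$. A link thus counts in an interval if it receives there a constant times the logarithm of its average energy per interval. The algorithm does not use $N_k$.

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{ass:noise}, $\Pp(U_k\le M)\le n^2\ee^{-M}$ for every integer $M$ with $1\le M\le c_2N_k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:growth}.
\end{proof}

\begin{theorem}[Expected convergence rate]\label{thm:rate}
Let Assumptions~\ref{ass:prob} and~\ref{ass:noise} hold. For every sequence of row-stochastic matrices, every agent $i$ and every $k$, Token-row satisfies
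\begin{equation}\label{rate}
\E\|\bx_{i,k}-\bx^*\|^2\le C\ee^{-cN_k}.
\end{equation}
If $N_k/\ln k\to\infty$, then almost surely $\|\bx_{i,k}-\bx^*\|^2\le\ee^{-cN_k/2}$ for all large $k$.
\end{theorem}

\begin{proof}
Put $t=\lfloor c_2N_k/n\rfloor-1$. If $t<1$, then $N_k<2n/c_2$, and \eqref{rate} follows from the bound $\sum_s\E\xi_s$ on the expected error. Let $t\ge1$. By Lemmas~\ref{lem:false}, \ref{lem:sim}a) and~\ref{lem:growth}, the last with $M=(t+1)n$,
\[
\Pp(t_{i,k}<t/2-1)\le(1+n^2)\ee^{-t}.
\]
On this event $\|\bx_{i,k}\|\le t$. Hence
\[
\E\|\bx_{i,k}-\bx^*\|^2\le\sum_{s\ge t/2-1}\E\xi_s+(t+K_*^2)^2(1+n^2)\ee^{-t},
\]
and \eqref{xi} gives \eqref{rate}. The last claim follows from Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

Up to a constant factor, \eqref{rate} also bounds the expected optimality gaps $F(\bx_{i,k})-F(\bx^*)$ and the squared consensus errors. By Proposition~\ref{prop:lower}, the exponent of any algorithm of bounded power is $\mathcal O(\Gamma_k+1)$ in the worst case. The two bounds match in the following cases.

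\begin{corollary}[Optimal order of the exponent]\label{cor}
Let $\{W_k\}$ be of one of the following types.

a) For some $w>0$ and $B\ge1$, the links whose weight reaches $w$ during any given $B$ consecutive steps form a strongly connected graph. This includes every fixed primitive matrix. Put $\phi_k=k$.

b) $W_k=(1-\alpha_k)I+\alpha_kW$, where $W$ is irreducible, $\alpha_k\in[0,1]$ and $\sum_k\alpha_k^2=\infty$. Put $\phi_k=\sum_{k'<k}\alpha_{k'}^2$.

c) Each link is either always absent or has $W_{ij,k}\asymp(k+1)^{-p_{ij}}$ with $p_{ij}\ge0$. The least $p$ for which the links with $p_{ij}\le p$ form a strongly connected graph exists and is at most $1/2$. Put $\phi_k=k^{1-2p}$ if $p<1/2$, and $\phi_k=\ln k$ if $p=1/2$.

Then, under Assumptions~\ref{ass:prob} and~\ref{ass:noise}, Token-row has mean-square error $\exp(-\Omega(\phi_k))$. Under Gaussian noise, the least worst-case mean-square error over $\mathcal C$ and over the agents, among algorithms of power $1$, is $\exp(-\Theta(\phi_k))$. The implied constants here may depend on the sequence.
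\end{corollary}

\begin{proof}
Token-row has power $1$, and $K_*$ is bounded on $\mathcal C$. So it suffices to show $N_k=\Omega(\phi_k)$ and $\Gamma_k=\mathcal O(\phi_k)$. The second bound is immediate in a) and b). In c), the minimality of $p$ gives a cut entered only by links with $p_{ij}\ge p$, and the bound follows. For the first bound, let $R$ be a large fixed integer and let $k$ be large.

a) Use $N=\lfloor k/(n^2RB)\rfloor$ intervals of $n^2RB$ steps. In each of them, every cut is entered by a link of energy at least $Rw^2$. Since $E_{ij,k}/N\le2n^2RB$, this exceeds \eqref{round} for large $R$.

b) Cut time greedily into intervals on which $\sum\alpha_{k'}^2\in[R,R+1)$. Their number is $N\asymp\phi_k$, and $E_{ij,k}/N\le2(R+1)$. Each link of $W$ has energy at least $RW_{ij}^2$ on each interval, which exceeds \eqref{round} for large $R$.

c) If $p<1/2$, place $N=\lfloor k^{1-2p}/R\rfloor$ disjoint intervals of length at least $k/(4N)$ in $[k/2,k)$. On each of them, a link with $p_{ij}\le p$ has energy at least a fixed multiple of $E_{ij,k}/N$, and $E_{ij,k}/N$ is at least a fixed multiple of $R$. So \eqref{round} is met for large $R$.

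If $p=1/2$, use the intervals $[R^r,R^{r+1})$ contained in $[\sqrt k,k)$, so that $N\sim\ln k/(2\ln R)$. A link with $p_{ij}=1/2$ has energy $\Omega(\ln R)$ on each, and $E_{ij,k}/N=\mathcal O(\ln R)$. A link with $p_{ij}<1/2$ has energy at least a positive power of $k$, while \eqref{round} is $\mathcal O(\ln k)$. Again \eqref{round} is met for large $R$.
\end{proof}

If $p>1/2$ in case c), the problem cannot be solved, by Theorem~\ref{thm:as}b).

\begin{remark}[Comparison and limitations]
Under the assumptions of \cite{source}, Theorem~\ref{thm:as} gives almost sure convergence, and Corollary~\ref{cor}a) replaces the rate $\mathcal O(k^{-1/3+\epsilon})$ by a linear one. The boundedness of the noise, on which the rate in \cite{source} depends, is not needed.

These gains have a cost that R-Xi-row does not pay. The agents share random signs that the noise cannot anticipate. Their memory grows with time, and exhaustive decoding takes exponential time. The constants are large, so the results describe what communication permits and make no claim about performance over short horizons. For irregular sequences $N_k$ can be far smaller than $\Gamma_k$. Theorem~\ref{thm:as} is still exact there, but we do not claim that \eqref{rate} is optimal.
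\end{remark}

\section{Conclusion}\label{sec:concl}
Smooth strongly convex optimization through noisy row-stochastic mixing is possible with bounded power exactly when every cut has infinite energy, and one algorithm succeeds on all such networks. It converges linearly on fixed and uniformly connected networks, and it attains the optimal order of the exponent on the families in Corollary~\ref{cor} without knowing which one it faces. It remains open whether these guarantees can be reached with efficient local computation and no shared randomness, and what the optimal exponent is for an arbitrary sequence.

\appendices
\section{Proofs of Lemmas~\ref{lem:gd} and~\ref{lem:tree}}\label{app:basic}
\begin{proof}[Proof of Lemma~\ref{lem:gd}]
In every phase, rounding gives
\begin{equation}\label{rounding}
\|\bg_{i,r}-\nabla f_i(\by_r)\|\le\tfrac12\sqrt d\,\rho^r .
\end{equation}
So the certificate of $\by_r$ bounds $\|\nabla F(\by_r)\|$, and hence $\mu\|\by_r-\bx^*\|$.

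We show that phase $K=K_*$, if reached, never ends. An exact gradient step with step size $1/K$ contracts the distance to $\bx^*$ by the factor $1-\mu/K\le1-K^{-2}$. By \eqref{rounding},
\[
\|\by_{r+1}-\bx^*\|\le(1-K^{-2})\|\by_r-\bx^*\|+\rho^r/2 .
\]
Induction gives $\|\by_r-\bx^*\|\le K^2\rho^r$. Thus $\|\bar\bg_r\|\le(K^3+K/2)\rho^r\le K^4\rho^r$. Since $\rho\ge7/8$,
\[
\|\nabla f_i(\by_{r+1})-\bg_{i,r}\|\le\|\bar\bg_r\|+\tfrac K2\rho^r\le\tfrac{10}7K^3\rho^{r+1}.
\]
Hence $\|\bv_{i,r+1}\|_\infty\le2K^3\le K^4$. Also $\|\bv_{i,0}\|_\infty\le K+\frac12$. So every iteration of this phase is successful.

There are therefore at most $\log_2K_*$ phases, and each iteration takes at most $\ell_{K_*}$ entries. Among the first $\ell$ entries, some phase has a successful iteration of index $r\ge\ell/(\ell_{K_*}\log_2K_*)-3$, provided this number is nonnegative. Its certificate is at most $2K_*^4\exp(-r/(2K_*^2))$. This proves the lemma for large $\ell$. For every $\ell$ the error is at most $2K_*^5$, which covers the remaining cases.
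\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
We use a random convolutional code, as in \cite{sh2}. Identify $\mathcal A$ with $\{0,\dots,3^n-1\}\subset\mathbb F_q$. Let $\zeta_t=\sum_{s\le t}g_{t-s}a_s$, with $g_0,g_1,\dots$ independent and uniform in $\mathbb F_q$.

Suppose two ledgers first differ at position $t-\ell+1$. Their difference on the last $\ell$ positions is one of at most $(2\cdot3^n)^\ell$ vectors with nonzero first coordinate. For each such vector, the difference of the encodings on those positions is an invertible triangular image of $(g_0,\dots,g_{\ell-1})$. It is therefore uniform, and has more than $\ell/2$ zeros with probability at most $2^\ell q^{-\ell/2}$. The total failure probability is at most $\sum_{\ell\ge1}(4\cdot3^n/\sqrt q)^\ell<1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:false}}\label{app:false}
Fix an agent $i$. Call two tests \emph{compatible} if their blocks $H$ are disjoint or their blocks $J$ are disjoint.

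\textbf{Step 1:} Accepted tests are pairwise compatible.

Suppose agent $i$ accepts a test with blocks $(H,J)$ and later one with blocks $(H',J')$, and that $H\cap H'\ne\emptyset$. The interval $H'$ contains a point of $H$, and also the level from which the second test is accepted, which is at least $\min J$. So it contains both $\min J-1$ and $\min J$. Intersecting dyadic blocks are nested, so $J\subset H'$. Hence $J\cap J'=\emptyset$.

\textbf{Step 2:} For a fixed finite family $\mathcal T$ of pairwise compatible tests with sizes $z_T$,
\begin{equation}\label{family}
\Pp(i\text{ falsely accepts all }T\in\mathcal T)\le\prod_{T\in\mathcal T}\ee^{-\gamma z_T}.
\end{equation}

Fix a pattern $\pi_T$ for each $T$. Say that $T$ is \emph{active} at step $k$ if it is running, $\pi_T$ assigns a token $\omega$ to that step, and no agent holds $\omega$ at step $k$. This event and the token are $\mathcal F_k$-measurable. Let $Z_0=1$, and obtain $Z_{k+1}$ by multiplying $Z_k$ by $1+\theta W_{ij,k}h_k(\omega)\psi(\hat u_{i,k})$ for each active test, with $j$, $\theta$ and $\omega$ taken from its pattern.

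By compatibility, tests that are active together use different tokens. Given $\mathcal F_k$, $e_k$ and the signs of the tokens held at step $k$, the observation $\hat u_{i,k}$ is fixed, and the signs used by the active tests are independent and uniform. So $Z_k$ is a nonnegative martingale.

If each $T$ is falsely accepted through $\pi_T$, then it is active at every step of the runs of $\pi_T$. By \eqref{pass}, $Z_k$ then reaches $\prod_T\exp(\gamma z_T+\cost(\pi_T))$. The maximal inequality bounds the probability of this by the reciprocal. Summing over the patterns with \eqref{kraft} proves \eqref{family}.

\textbf{Step 3:} An exponential moment.

Only tests whose block $H$ meets $[0,(t+1)n)$ contribute to $D_i(t)$. For each size there are at most $2nt$ such blocks, and each belongs to at most $nQ+n+1\le3nQ$ tests. Since $Q\le128\cdot27^n$, we have $6nQ\ee^{-\gamma/2}\le1$. The sum over these tests therefore satisfies
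\[
\sum_T\ee^{-\gamma z_T/2}\le2nt\cdot3nQ\cdot2\ee^{-\gamma/2}\le2nt .
\]
Summing \eqref{family} over the possible families of falsely accepted tests gives
\[
\E\,\ee^{\gamma D_i(t)/2}\le\prod_T\big(1+\ee^{-\gamma z_T/2}\big)\le\ee^{2nt}.
\]
By Markov's inequality, $\Pp(D_i(t)>t/(200n))\le\ee^{2nt-3nt}$. Hence $\Pp(\mathcal G_t^c)\le n\ee^{-nt}\le\ee^{-t}$. \qed

\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}
A false acceptance from level $m$ with landing level $m'$ \emph{damages} the levels $m+1,\dots,m'$. A stage $s$ is \emph{sound} if no level of stage $s$ or $s-1$ is ever damaged. A test of size $z$ damages at most $3nz$ consecutive levels, and so makes at most $3z+2\le5z$ stages unsound. On $\mathcal G_t$, the number $B_t$ of unsound stages among $0,\dots,t$ is thus at most $t/40$. All levels considered below are at most $(t+1)n\le U_k$.

\textbf{Step 1:} An undamaged level $m\ge1$ is first reached when its owner creates it.

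For $m=1$ this is the initialization. Otherwise, consider the first step that takes some agent to a level of at least $m$. That agent's landing level is below $m$: a true acceptance does not exceed the current maximum level, and a false one landing at $m$ or above would damage $m$. So the agent landed at $m-1$ and created $m$.

Since $B_t\le t/40$, some stage $s\in[t/2,t]$ is sound. Each agent has created its level of that stage before step $k$. Hence $t_{i,k}\ge s-1$, which proves a).

\textbf{Step 2:} If $m\ge2$ lies in a sound stage, its owner creates it from the token that the owner of $m-1$ created.

None of the levels $m-n,\dots,m$ is damaged. Any landing at level $m-1$ therefore comes from a true acceptance, at a step where the maximum level is already at least $m-1$. At that step every agent has level at least $m-n$. This is trivial if $m\le n$. Otherwise it follows from Step 1, since each agent owns one of $m-n,\dots,m-1$.

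The landing thus raises the level by less than $n$, so it comes from a near test and copies a token already held. Level $m-1$ is created only once. By induction on time, every token of that level taken by an agent equals the created one. Step 1, applied to $m$, gives the claim.

\textbf{Step 3:} Few stages are decoded wrongly.

We use the final values of all records. They agree with the values an agent uses, since it cannot record an item after passing the corresponding level. By Step 2, $\zeta^i_s=\zeta_s$ for every $i>1$ and every sound stage $s\ge1$.

Suppose that some agent's stage-$s$ ledger first differs from $(a_1,\dots,a_s)$ at position $s-\ell+1$. The two encodings agree before that position and differ in at least $\ell/2$ of the others. As the agent chose a nearest encoding, at least $\ell/4$ of its last $\ell$ symbols are wrong. So $(s-\ell,s]$ contains at least $\ell/4$ unsound stages.

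This has two consequences. First, every stage-$t$ ledger agrees with $(a_1,\dots,a_t)$ outside the last $4B_t$ positions. Second, at most $4B_t$ stages $s\le t$ are decoded wrongly by some agent. To see the second, take the largest such $s$, remove $(s-\ell,s]$, and repeat. The removed intervals are disjoint and cover all such stages.

\textbf{Step 4:} The stack contains a long prefix of $b^*$.

Call an entry of a ledger \emph{correct} if it equals the vector of the agents' reports on the stack of the preceding entries. By Step 2, $a_s$ is correct if stages $s-1$ and $s$ are sound and every agent decodes stage $s-1$ correctly. So $(a_1,\dots,a_t)$ has at most $6B_t$ incorrect entries, and each agent's stage-$t$ ledger has at most $10B_t$.

For a stack $b$, let $\Phi$ be the length of its longest common prefix with $b^*$ minus the number of its other entries. If $b$ is a prefix of $b^*$, a correct entry extends this prefix. If it is not, the first wrong entry of $b$ has a wrong bit, the corresponding agent reports $\bot$, and a correct entry deletes the last entry of $b$. In both cases $\Phi$ increases by $1$. Any entry decreases $\Phi$ by at most $1$. The stack of each stage-$t$ ledger therefore has $\Phi\ge t-20B_t\ge t/2$, which proves b). \qed

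\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
Fix $k$ and $M$. In Steps 1--3 fix also a link $(i,j)$, and write $E=E_{ij,k}$ and $\Lambda=\ln(\ee+E/M)$. A window of this link that closes before step $k$ is \emph{useful} if the level of $j$ exceeds that of $i$ during it, and neither agent accepts a test at any of its steps. We show that there are few useful windows when $U_k\le M$, and then that the definition of $N_k$ forces many.

\textbf{Step 1:} The useful windows belong to tests of total size at most $26M$.

Assume $U_k\le M$. The pair of levels of $i$ and $j$ is nondecreasing in both coordinates. Useful windows with the same pair are consecutive, so they form at most $2M$ runs, one for each pair that occurs.

Partition the pairs $(m,m')$ with $m<m'$ into \emph{cells}, as in a Whitney decomposition. If $m'-m\le n$, the pair is a cell of size $1$. Otherwise its cell is $H\times J$, where $H\ni m$ and $J\ni m'$ are the dyadic blocks of the largest size $z$ satisfying \eqref{scale}. All pairs in $H\times J$ give the same $z$, so this is a partition. The steps at which the pair lies in a given cell form an interval.

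Join the visited pairs by a monotone lattice path from $(0,0)$ with at most $2M$ unit steps. For each visited cell of the second kind, choose a visited pair $(m,m')$ in it. It satisfies $nz<m'-m<(2n+2)z$. Charge the cell to the $z$ points of the path that end with this pair. They exist and exclude the origin, because $m'>z$. At each of them, the difference of the coordinates lies strictly between $(n-1)z$ and $(2n+3)z$.

Since $(2n+3)/(n-1)<8$, a point is charged by cells of at most three sizes. For each size at most four cells charge it, since the chosen pair exceeds the point by less than $z$ in each coordinate. These cells therefore have total size at most $24M$. At most $2M$ cells of the first kind are visited, so the total size is at most $26M$.

\textbf{Step 2:} If $U_k\le M$, then
\begin{equation}\label{upperG}
\sum_{k'\text{ in useful windows}}G_{ij,k'}\le C_2M\Lambda .
\end{equation}

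The runs in one cell, labeled with the tokens of $j$, form a pattern with parameters $j$ and $\theta_*$ for a test of the cell's size. Agent $i$ is running this test when the last run closes, and accepts nothing at that step. So the pattern violates \eqref{pass}. The left side of \eqref{upperG} is the sum of the scores of these patterns, and is thus at most $26\gamma M$ plus the sum of their costs.

There are at most $2M$ patterns and $2M$ runs in all. In a cell of size $z$ we have $\sum_r\delta_r<z$. So the terms of \eqref{cost} that do not involve $\Delta_r$ or $l_r$ sum to at most a constant times $M$.

For the other terms we use the following consequence of concavity: if at most $A$ nonnegative numbers $x_r$ have sum at most $A'$, then
\begin{equation}\label{jensen}
\sum_r\ln(2+x_r)\le A\ln(2+A'/A).
\end{equation}
The lengths $l_r$ and the gaps $\Delta_r$ with $r\ge2$, taken over all patterns, count disjoint sets of windows. They sum to at most $E$, and by \eqref{jensen} they contribute $\mathcal O(M\Lambda)$.

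A first gap $\Delta_1$ counts windows during which the level of $i$ lies in the block $H$ of the cell. Blocks of one size are disjoint, and each is the block $H$ of at most $2n+1$ cells. So the first gaps of the cells of size $z$ sum to at most $(2n+1)E$. By Step 1 there are at most $26M/z$ such cells. By \eqref{jensen}, all first gaps contribute at most
\[
2\sum_{z=1,2,4,\dots}\frac{26M}z\big(\Lambda+\ln(nz)\big)=\mathcal O\big(M(\Lambda+\ln n)\big).
\]
Since $\Lambda\ge1$, this proves \eqref{upperG}.

\textbf{Step 3:} Outside an event of probability at most $\ee^{-M}$, $U_k\le M$ implies that the link has at most $C_3M\Lambda$ useful windows.

The windows are deterministic, and each closed window has energy at least $1$. For a fixed set $\mathcal B$ of windows closing before step $k$, let $G(\mathcal B)$ be the sum of $G_{ij,k'}$ over its steps. Lemma~\ref{lem:drift} gives $\E\exp(\eta|\mathcal B|-G(\mathcal B))\le1$. The number of such sets that are unions of at most $2M$ runs of consecutive windows is at most
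\[
\binom{\lfloor E\rfloor+4M}{4M}\le\ee^{4M\Lambda}.
\]
By Markov's inequality and a union bound, with probability at least $1-\ee^{-M}$ all of them satisfy $\eta|\mathcal B|\le G(\mathcal B)+5M\Lambda$. The useful windows form one of these sets, so \eqref{upperG} gives the claim with $C_3=(C_2+5)/\eta$.

\textbf{Step 4:} Conclusion.

Let $N=N_k$ and $M\le N/(2n)$, and put $\lambda_{ij}=\ln(\ee+E_{ij,k}/N)\ge1$. Suppose that $U_k\le M$ and that the bound of Step 3 holds for all links. At most $nM$ acceptances occur before step $k$. So at least $N/2$ of the intervals defining $N_k$ contain none.

In such an interval the levels are constant and not all equal. The set of agents of least level is entered by a link $(i,j)$ whose energy on the interval is at least $6\lambda_{ij}$. Each window has energy less than $2$, so more than $3\lambda_{ij}-2\ge\lambda_{ij}$ closed windows of this link lie entirely in the interval. They are all useful. Hence some link has at least $N\lambda_{ij}/(2n^2)$ useful windows.

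For this link, $\Lambda\le\lambda_{ij}+\ln(N/M)\le\lambda_{ij}\ln(\ee N/M)$. Step 3 therefore yields
\[
\frac1{2n^2}\le C_3\frac MN\ln\frac{\ee N}M .
\]
This is false whenever $M\le c_2N$, for a sufficiently small $c_2\le1/(2n)$. For such $M$, the event $U_k\le M$ is contained in the union of the exceptional events of Step 3, which has probability at most $n^2\ee^{-M}$. \qed

\end{document}
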